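# CYCLEMIX: NEAR-OPTIMAL LOCAL TRUST IN SURROGATE REWARDS FROM OFFLINE AGGREGATE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that sees one label per episode may also hold several surrogate reward models, each accurate in an unknown region. We determine what this local accuracy is worth in finite-horizon tabular MDPs with $d$ stage-indexed state–action pairs, unknown transition probabilities, and a known graph of $D$ possible moves. The data are $n$ independent episodes of an unknown Markov policy, with labels in $[0,1]$ whose means are additive.

Suppose some assignment of surrogates to pairs has bias $b$ and cuts an average episode into $h$ pieces, where each step with no assigned surrogate counts as a piece. Without knowing the assignment, our polynomial-time estimator CYCLEMIX has visitation-weighted error $\widetilde O(b+\sqrt{dh/n}+D/n)$ modulo potential shaping. Thus $h$ replaces the horizon, and the number of surrogates enters only through logarithms. Given a bound $C$ on the concentrability of an optimal policy, it also yields a policy whose gap is of order $C$ times this bound. The square-root terms are minimax optimal up to logarithms when $h,C\ge2$, $d\ge2Ch$, and the horizon may be as long as $Ch/2$. No holding, mixing, or eigenvalue condition is needed.

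## 1 INTRODUCTION

A course of treatment or a study schedule is often scored once, at its end. Recovering the contributions of individual decisions from such scores is the problem of aggregate feedback (Efroni et al., 2021). With adequate coverage it is solvable offline (Jia et al., 2025), but it costs an extra factor of the horizon $H$ in sample complexity (Ren & Xie, 2026).

Surrogate rewards, written by experts or produced by language models, ought to reduce this cost even if each is right only in some places. Anonymous (2026) pose this problem and propose TRUSTMIX, which mixes surrogates with a data-driven reference at every state–action pair. They show that oracle weights can help. Their guarantee for learned weights preserves the reference's regret rate, assuming that every action leaves the state unchanged with probability bounded away from zero. Li et al. (2026) study a process reward that is wrong at unknown stages, and analyze a global mixing weight whose bias term is proportional to that weight. Neither work determines how much can be gained by *learning where* each source is right.

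Generic model selection does not settle this question. Regressing labels over a class $\mathcal F$ and changing the trajectory measure gives a reward term of order $\sqrt{CH\log|\mathcal F|/n}$ or larger (Jia et al., 2025; Ren & Xie, 2026). When branching is bounded and all moves are about equally likely, this recovers our dependence on $d$ and $h$, through a search over exponentially many assignments. In general it does not. A surrogate that is wrong only at the last step can leave order $d$ free parameters, and then the bound shows no gain.

The main obstacle is that labels identify rewards only up to potential shaping (Ng et al., 1999). To compare a surrogate with the data locally, one must remove this ambiguity. The usual device, passing to advantages, can spread a single surrogate error over all earlier decisions. CYCLEMIX instead compares rewards on the fundamental cycles of the low-congestion spanning trees used in oblivious routing (Räcke, 2008). On every graph, this enlarges the weight of every error set by at most a polylogarithmic factor.

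We prove three results for stage-indexed tabular MDPs, bounded additive labels, and Markov logging. First, CYCLEMIX competes with every assignment of surrogates to pairs, with $h$ in place of $H$. Second, given a concentrability bound, this yields a policy guarantee with unknown transitions. Third, the leading rate is optimal up to logarithms in the range stated in the abstract.

Several ingredients are borrowed. Differences of conditional returns underlie RUDDER (Arjona-Medina et al., 2019). Gleave et al. (2021) compare rewards modulo shaping, and Jenner et al. (2022) treat shaping as a graph gradient. Spanning trees have been used for signed-link prediction (Cesa-Bianchi et al., 2012) and to linearize graph denoising (Padilla et al., 2018). We also use soft thresholding (Donoho & Johnstone, 1994), selection by pairwise tests (Devroye & Lugosi, 2001; Birgé, 2006), and median-based confidence boosting (Hsu & Sabato, 2016).

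## 2 PROBLEM SETUP

Represent an episodic MDP by a directed graph $G$ whose vertices are the states and the $d$ state–action pairs. An *action edge* runs from $s$ to $(s,a)$. A *transition edge* runs from a pair to each allowed successor. Episodes start at a state $o$, and a transition to $o$ ends the episode.

The edge set $E$ is known and $D=|E|$. It may include edges of probability zero, so a learner with no structural knowledge can allow all transitions between consecutive stages. The kernel $P$ is unknown.

**Assumption 1 (Finite horizon).** *Every directed cycle of $G$ passes through $o$, and every vertex lies on such a cycle. Each of these cycles, called trajectories, contains between $2$ and $H$ pairs.*

Every finite-horizon tabular MDP has this form once the stage is included in the state. A dummy first step encodes a random initial state. For a table $r$ on the pairs, let $r(\tau)$ be its sum along $\tau$, and put
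$$\mathcal R=\{r\in[-1,1]^d:\ r(\tau)\in[0,1]\text{ for every trajectory }\tau\}.$$

**Assumption 2 (Logged aggregate feedback).** *The learner observes $n$ independent copies of $(\tau,y)$. The trajectory follows $P$ and a fixed, unknown Markov policy. The label satisfies $y\in[0,1]$ and $\mathbb E[y\mid\tau]=r^\star(\tau)$ for some $r^\star\in\mathcal R$.*

Let $\mu(e)$ and $\mu(v)$ be the probabilities that a logged episode uses edge $e$ or vertex $v$. Define $\mu^\pi$ likewise for a policy $\pi$. Write $J(\pi)=\mathbb E_\pi r^\star(\tau)$ and $C_\pi=\max_j\mu^\pi(j)/\mu(j)$, where $j$ ranges over pairs and $0/0=0$.

**Loss.** We view a table as an edge function that vanishes on transition edges. For a vertex function $\Phi$, let $\nabla\Phi(u\to v)=\Phi(v)-\Phi(u)$. For edge weights $w$, define the seminorm
$$\|g\|_w=\min_\Phi\sum_e w(e)\,|g(e)+\nabla\Phi(e)|.$$
Gradients sum to zero on trajectories, and $\mu^\pi\le C_\pi\mu$ on all edges. Hence, for every policy with $C_\pi<\infty$,
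$$\mathbb E_\pi|r(\tau)-r^\star(\tau)|\le C_\pi\|r-r^\star\|_\mu. \tag{1}$$

**Local reliability.** The learner has tables $\widehat r_1,\dots,\widehat r_M\in[-1,1]^d$, either fixed or fitted on separate data. A *trust map* $\varphi$ sends each pair to $\{1,\dots,M\}\cup\{\bot\}$, where $\bot$ means that no surrogate is used. Its bias is
$$b(\varphi)=\sum_{j:\varphi(j)\ne\bot}\mu(j)\,|\widehat r_{\varphi(j)}(j)-r^\star(j)|.$$
A *run* is a maximal stretch of consecutive steps assigned to one surrogate, or a single step assigned to $\bot$. Let $h(\varphi)\in[1,H]$ be the expected number of runs in a logged episode. The regions of $\varphi$ may have any number and shape.

## 3 METHOD

Fix $\delta\in(0,1)$ and let $L=\lceil c_0\log(DMn/\delta)\rceil$ for a large universal constant $c_0$. Our upper bounds are trivial if $n<3L$. Otherwise, discard at most half of the data so that $n=3Ln_1$. Split the data into folds $0,1,2$, each made of $L$ batches of $n_1$ episodes. Put
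$$n_0=Ln_1,\qquad \theta=L/n_1,\qquad \beta=40/\sqrt{n_1}.$$

We use two published results about undirected graphs with $p$ vertices and positive weights.

**Fact 1 (Batson et al., 2012).** *If the graph has Laplacian $\mathsf L$, one can compute in polynomial time a reweighted subgraph with $O(p)$ edges whose Laplacian $\mathsf L'$ satisfies $\mathsf L\preceq\mathsf L'\preceq2\mathsf L$.*

**Fact 2 (Räcke, 2008; Andersen & Feige, 2009, §4.5).** *If the graph is connected, one can compute in polynomial time a distribution over its spanning trees with the following property. When each edge sends its weight along the tree path between its endpoints, the expected load on every edge is $O(\log^2p)$ times that edge's weight.*

### 3.1 Reward Models

**Working graph.** Let $N(e)$ be the edge counts in fold 0, and set $\bar\mu(e)=N(e)/n_0+\theta$. Call $e$ *heavy* if $N(e)\ge3\theta n_0$, and *light* otherwise. Apply Fact 1 to the heavy transition edges with weights $\bar\mu$. Keep all other edges with weights $\bar\mu$.

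The result is a connected graph $G'$ with edges $E'\subseteq E$ and weights $w$. Its set $E'_+$ of heavy edges has size $O(d)$. For $z\in\mathbb R^{E'}$, define
$$\|z\|_*^2=\sum_{e\in E'_+}z(e)^2/w(e).$$

**Reference model.** In one batch, let $\bar y(e)$ and $\bar y(v)$ be the mean labels of the episodes using $e$ and $v$. Empty means are zero, and we set $\bar y(o)=0$. For an edge $e$ leaving $v$, put
$$\widetilde q(e)=\bar y(e)-\bar y(v).$$

Lift $z\in\mathbb R^{E'}$ to $z^\uparrow\in\mathbb R^E$ as follows. It equals $z$ on heavy action edges and zero on light edges. On the heavy transition edges of $G$, it minimizes $\sum z^\uparrow(e)^2/\bar\mu(e)$ among flows with the same divergence as the heavy transition part of $z$.

For $a\in\{1,2\}$, let $\mathrm{Ref}_a(z)$ be a median of $\langle z^\uparrow,\widetilde q\rangle$ over the batches of fold $a$.

**Cycle coordinates.** Apply Fact 2 to $G'$, obtaining probabilities $p_T$. Passing to a basic solution leaves at most $D+1$ trees. A *coordinate* is a pair $i=(T,e)$ with $p_T>0$ and $e\in E'\setminus T$. It has weight $w_i=p_Tw(e)$ and a signed fundamental cycle $z_i\in\{0,\pm1\}^{E'}$, oriented along $e$. For some $\rho=O(\log^2d)$ with $\rho\ge1$,
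$$\sum_iw_i|z_i(e)|\le\rho\,w(e)\qquad\text{for all }e\in E'. \tag{2}$$
The coordinates of an edge function $g$ are $g_i=\langle z_i,g\rangle$. Shaping does not change them.

**Surrogate models.** Let $u_i^m$ be the projection of $(\widehat r_m)_i$ onto the interval with center $\mathrm{Ref}_1(z_i)$ and radius $\beta\|z_i\|_*$. A surrogate is therefore left alone on every cycle where the labels do not contradict it.

### 3.2 Adaptive Local Weighting

**Ordering the pairs.** Take one batch of fold 0. Read its episodes in turn and order the pairs by first appearance, with unseen pairs last. The *anchor* $j(i)$ of coordinate $i$ is the earliest pair on its cycle.

A *block* $K$ is an interval of this order, with fee
$$\mathrm{fee}(K)=\beta\,\Big\|\sum_{i:j(i)\in K}w_i|z_i|\Big\|_*,$$
where the absolute value is entrywise. A *segmentation* $\mathcal P$ partitions the order into blocks and assigns a surrogate to each block. Its fee is the sum of the block fees.

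**Comparing segmentations.** For a block $K$ and surrogates $m,m'$, let $\sigma_i=\operatorname{sign}(u_i^m-u_i^{m'})$ and
$$\widehat\Gamma(K;m,m')=\sum_{j(i)\in K}w_i\sigma_iu_i^m-\mathrm{Ref}_2\Big(\sum_{j(i)\in K}w_i\sigma_iz_i\Big).$$
Let $\widehat\Gamma(\mathcal P,\mathcal P')$ be the sum of $\widehat\Gamma(K\cap K';m,m')$ over $(K,m)\in\mathcal P$ and $(K',m')\in\mathcal P'$. Choose a distribution $\alpha$ over segmentations that minimizes
$$\max_{\mathcal P'}\ \mathbb E_{\mathcal P\sim\alpha}\big[\widehat\Gamma(\mathcal P,\mathcal P')+\mathrm{fee}(\mathcal P)-\mathrm{fee}(\mathcal P')\big]. \tag{3}$$

This is a linear program of polynomial size. Segmentations are paths from $0$ to $d$ with one arc for each $(K,m)$, so $\alpha$ can be represented by a unit flow. The inner maximum is a longest-path problem with lengths affine in that flow, and we replace it by its dual.

**Mixed reward.** The local weight $\widehat\omega_m(j)$ is the probability under $\alpha$ that pair $j$ is assigned to $m$. The batch yields the candidate
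$$u_i=\sum_m\widehat\omega_m(j(i))\,u_i^m.$$
Repeat this for all $L$ batches of fold 0. In the metric $\sum_iw_i|u_i-u_i'|$, let $\widehat u$ be the candidate that is the center of the smallest ball containing more than half of the candidates. Finally, set
$$(\mathsf S\widehat u)(e)=\sum_{T\not\ni e}p_T\,\widehat u_{(T,e)},\qquad \widehat r\in\arg\min_{r\in\mathcal R}\|r-\mathsf S\widehat u\|_w. \tag{4}$$
This is also a linear program, since shortest- and longest-path potentials describe $\mathcal R$.

**Policy learning.** Let $N(j)$ be the count of pair $j$ in fold 0. Let $\widehat P_j$ be its empirical successor law, or any law on its allowed successors if $N(j)=0$.

Give the policy one bit of memory: before executing a chosen action, it may raise a flag, which then stays up. Under $\widehat P$, let $\psi(j)$ be the probability of executing $j$ with the flag down, and let $f$ be the probability of raising the flag. Given $C\ge1$, choose $\widehat\pi$ to maximize
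$$\mathbb E_{\widehat P,\pi}\widehat r(\tau)-2f\qquad\text{subject to}\qquad\psi(j)\le5C\,N(j)/n_0\ \text{ for all }j. \tag{5}$$
This is an occupancy-measure linear program. Raising the flag immediately is always feasible.

## 4 THEORETICAL ANALYSIS

We first bound the reward error, then convert it into a policy guarantee, and then show that the leading term cannot be improved. Proofs are in Appendices A–D. The symbol $c$ denotes universal positive constants, and $\lesssim$ hides such a constant.

**Theorem 1 (Oracle inequality for local trust).** *Under Assumptions 1 and 2, CYCLEMIX runs in time polynomial in its input size. With probability at least $1-\delta$,*
$$\|\widehat r-r^\star\|_\mu\le\varepsilon_n:=c\log^2d\cdot\min_\varphi\left\{b(\varphi)+L^2\sqrt{\frac{d\,h(\varphi)}n}+\frac{L^2D}n\right\}.$$

**Interpretation.** The choice $\varphi\equiv\bot$ gives $\widetilde O(\sqrt{dH/n}+D/n)$ however wrong the surrogates are. If an unbiased trust map has $h$ runs on average, the leading sample complexity falls by the factor $H/h$. The estimator is told nothing about this map. Only the mean number of runs matters, so some trajectories may switch at every step. When $D=O(d)$, the last term is dominated as soon as $n\ge d$.

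The result also explains the role of the holding assumption of Anonymous (2026). Holding supplies a cycle $s\to(s,a)\to s$ through each pair, and the sum around that cycle is the local reward. Spanning trees supply cycles that serve the same purpose on average.

Continuously varying mixtures of surrogates are covered as well.

**Corollary 1 (Varying convex weights).** *Under Assumptions 1 and 2, let $M$ be constant and let the surrogates be nonnegative members of $\mathcal R$. Suppose $r^\star(j)=\sum_m\omega_m(j)\widehat r_m(j)$ for unknown convex weights. Put $v=\mathbb E\sum_{t\ge2}\|\omega(j_t)-\omega(j_{t-1})\|_1$, where $j_t$ are the pairs of a logged episode. Run on a polynomial-size grid of fixed mixtures, CYCLEMIX satisfies, with probability at least $1-\delta$,*
$$\|\widehat r-r^\star\|_\mu=\widetilde O\big((dv/n)^{1/3}+\sqrt{d/n}+D/n\big).$$

**Theorem 2 (Policy guarantee).** *Under Assumptions 1 and 2, suppose that some optimal policy $\pi^\star$ has $C_{\pi^\star}\le C$, where $C$ is the input to (5). With probability at least $1-\delta$,*
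$$J(\pi^\star)-J(\widehat\pi)\le c\,C\varepsilon_n.$$

**Theorem 3 (Lower bound).** *Let $h,C\ge2$, $d\ge2Ch$ and $n\ge1$. There is a family of instances satisfying Assumptions 1 and 2, with at most $d$ pairs, at most $3d$ edges, and horizon at most $Ch/2$. The instances share their transitions, logging policy, and two surrogates. Each has $C_{\pi^\star}\le C$ and a trust map with $b(\varphi)=0$ and $h(\varphi)\le h$. For every learner, some instance has*
$$\mathbb E[J(\pi^\star)-J(\widehat\pi)]\ge c\min\{1,\,C\sqrt{dh/n}\}.$$
*For $C=2$ and every estimator, some instance has*
$$\mathbb E\|\widehat r-r^\star\|_\mu\ge c\min\{1,\sqrt{dh/n}\}.$$
*Both bounds persist if every visited reward is also observed with independent $\mathcal N(0,1/4)$ noise.*

**Interpretation.** In this range, with $D=O(d)$ and an unbiased trust map, the minimax policy gap is $\widetilde\Theta(\min\{1,C\sqrt{dh/n}\})$. The variance $1/4$ is the largest that a label can have. So, in the worst case and up to logarithms, one label per episode is as useful here as an equally noisy label at every step.

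## 5 LIMITATIONS

The guarantees are offline and require one Markov logging policy. They are not regret bounds for adaptive data collection. The dimension $d$ counts stage-indexed pairs, so we do not exploit rewards shared across stages. Labels must be additive in expectation, and the planner needs a bound on $C_{\pi^\star}$. We do not claim that the term $D/n$, the logarithmic factors, or the policy bound outside the range of Theorem 3 is optimal. The linear programs are large, and we report no experiments.

## 6 CONCLUSION

In offline finite-horizon tabular problems, locally reliable surrogates provably reduce the cost of credit assignment, even when their reliable regions are unknown. The horizon factor is replaced by the expected number of changes of source in an episode. Cycle coordinates attain this gain in polynomial time on every finite-horizon transition graph.

## REFERENCES

R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.

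Anonymous. TrustMix: Reward learning from aggregate feedback with heterogeneous surrogates. Under review, 2026.

J. A. Arjona-Medina et al. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 2006.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. A correlation clustering approach to link classification in signed networks. *COLT*, 2012.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

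D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

Y. Efroni, N. Merlis, and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

A. Gleave, M. Dennis, S. Legg, S. Russell, and J. Leike. Quantifying differences in reward functions. *ICLR*, 2021.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

E. Jenner, H. van Hoof, and A. Gleave. Calculus on MDPs: Potential shaping as a gradient. arXiv preprint, 2022.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*, 2025.

Y. Li, Y. Wang, M. Ruan, H. Shi, C. Chen, and L. Song. The price of imperfect process rewards: Bias floors and finite-budget reversals. arXiv:2612.01277, 2026.

A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

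O. H. M. Padilla, J. Sharpnack, J. Scott, and R. Tibshirani. The DFS fused lasso: Linear-time denoising over general graphs. *JMLR*, 2018.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

## A ACCURACY OF THE REFERENCE

### A.1 A variance bound without a horizon factor

For a vertex $v\ne o$, let $V(v)$ be the expected reward on the edges traversed after $v$ under the logging policy. Set $V(o)=0$ and $q^\star=r^\star+\nabla V$.

For any nonempty initial part of a trajectory, its reward plus the value of its endpoint is an average of trajectory returns. It therefore lies in $[0,1]$, which implies $|q^\star|\le1$. At every $v\ne o$, the value of $q^\star$ on the next edge has mean zero.

**Lemma 1.** *Fix $z\in\mathbb R^E$ supported on edges of positive probability, and put $\mathcal E=\sum_{e:z(e)\ne0}z(e)^2/\mu(e)$. Let $\Omega$ be the event that a given batch contains every edge in the support of $z$. Then*
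$$\mathbb E\big[\mathbf 1_\Omega\langle z,\widetilde q-q^\star\rangle^2\big]\le16\,\mathcal E/n_1.$$

*Proof.* In this proof, $n_e$ and $n_v$ are counts in the batch and $k$ indexes its episodes. First reveal the edges by which the episodes leave $o$. Then process the other vertices in topological order. At $v$, reveal the outgoing edge $e_k$ of each episode $k$ that visits $v$. Given the past, these edges are independent and identically distributed.

We define two processes $W,F\in\mathbb R^{n_1}$. After the step at $o$, put $W_k=z(e_k)/n_{e_k}$ and $F_k=q^\star(e_k)$. At $v\ne o$, for the episodes visiting $v$, increase $W_k$ and $F_k$ by
$$a_k^v=\frac{z(e_k)}{n_{e_k}}-\frac1{n_v}\sum_{l\text{ visiting }v}\frac{z(e_l)}{n_{e_l}},\qquad \xi_k^v=q^\star(e_k),$$
respectively. All other increments are zero.

Each $F_k$ is a $[0,1]$-valued martingale ending at $r^\star(\tau_k)$. Given the past and the outgoing counts at $v$, the vector $a^v$ is a uniform permutation of a zero-sum vector over the visiting episodes. Thus $W$ is also a martingale.

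The binomial count $n_e$ satisfies
$$\mathbb E\frac{\mathbf 1\{n_e>0\}}{n_e}\le\mathbb E\frac2{n_e+1}\le\frac2{n_1\mu(e)},$$
and the same bound holds for vertices. Centering reduces Euclidean norm. By orthogonality of martingale increments, the final vector $W$ therefore satisfies
$$\sum_{v\ne o}\mathbb E\|a^v\|_2^2\le\mathbb E\|W\|_2^2\le\eta:=2\mathcal E/n_1.$$

Let $z(v)$ be the sum of $z$ over the edges leaving $v$. Let $\bar\xi^v$ be the mean of $\xi^v$ over the visiting episodes, or zero if there are none. On $\Omega$, the definitions give
$$\langle z,\widetilde q\rangle=\langle W,y\rangle,\qquad \langle a^v,\xi^v\rangle=\sum_{e\text{ leaving }v}z(e)q^\star(e)-z(v)\bar\xi^v.$$
Write $W^{v-}$ and $F^{v-}$ for the values just before $v$. Expanding the increments of $\langle W,F\rangle$ shows that, on $\Omega$,
$$\langle z,\widetilde q-q^\star\rangle=A_1+A_2-A_3+A_4,$$
where
$$A_1=\sum_{v\ne o}\langle a^v,F^{v-}\rangle,\quad A_2=\sum_{v\ne o}\langle W^{v-},\xi^v\rangle,\quad A_3=\sum_{v\ne o}z(v)\bar\xi^v,\quad A_4=\langle W,y-F\rangle.$$
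We bound these terms without conditioning on $\Omega$. The first three are sums of martingale differences.

*First term.* If $n_v\le1$, then $a^v=0$. Otherwise, given the past and the outgoing counts, the permutation variance of $\langle a^v,F^{v-}\rangle$ is
$$\frac{\|a^v\|_2^2}{n_v-1}\sum_{k\text{ visiting }v}(F_k^{v-}-\bar F)^2\le\frac{n_v\|a^v\|_2^2}{4(n_v-1)}\le\frac{\|a^v\|_2^2}2.$$
Here $\bar F$ is the mean over the visiting episodes. Hence $\mathbb EA_1^2\le\eta/2$.

*Second term.* Conditional independence gives $\mathbb EA_2^2=\sum_k\mathbb E\sum_v(W_k^{v-})^2(\xi_k^v)^2$. Fix $k$. Let $x_v\ge0$ be the increments of the running maximum of $(W_k^{v-})^2$, started from zero. Each $x_v$ is known before step $v$, and
$$\sum_v(W_k^{v-})^2(\xi_k^v)^2\le\sum_vx_v\sum_{v'\ge v}(\xi_k^{v'})^2.$$
Given the past before $v$, the inner sum has mean equal to the conditional variance of $r^\star(\tau_k)$, which is at most $1/4$. Doob's $L^2$ inequality gives $\mathbb E\sum_vx_v\le4\mathbb EW_k^2$. Hence $\mathbb EA_2^2\le\eta$.

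*Third term.* We have $\mathbb E(\bar\xi^v)^2\le1/(2n_1\mu(v))$. By Cauchy–Schwarz, $z(v)^2\le\mu(v)\sum_{e\text{ leaving }v}z(e)^2/\mu(e)$. Hence $\mathbb EA_3^2\le\eta/4$.

*Fourth term.* Given the trajectories, the label errors are independent and centered, with variance at most $1/4$. Hence $\mathbb EA_4^2\le\eta/4$.

The required second moment is at most $4\sum_l\mathbb EA_l^2\le8\eta$. □

### A.2 The good event

Fix a trust map $\varphi$ attaining the minimum in Theorem 1, and write $b=b(\varphi)$ and $h=h(\varphi)$. This map does not depend on the data.

Every event below, and the two in Appendix C, fails with probability at most $\mathrm{poly}(D,M,n,L)\,e^{-L/4}$. A large $c_0$ makes the total failure probability at most $\delta$.

**(E1) Counts.** By Bernstein's inequality, $|N(e)/n_0-\mu(e)|\le(\mu(e)+\theta)/2$ for all edges. Consequently:

- On every edge, $\frac12(\mu+\theta)\le\bar\mu\le\frac32(\mu+\theta)$.
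- On heavy edges, $\mu\ge\theta$, $\bar\mu\le3\mu$, and $\mu\le\frac73N/n_0$.
- On light edges, $\bar\mu\le4\theta$ and $\mu\le7\theta$.

**(E2) First appearances.** In each batch of fold 0 and for each $k\le n_1$, every pair with $\mu(j)\ge L/k$ appears in the first $k$ episodes. Each of these requirements fails with probability at most $e^{-L}$.

**(E3) Runs.** For a batch of fold 0, let $R_a$ be the total number of runs of $\varphi$ in the episodes with index in $[2^a,2^{a+1})$. Since $\mathbb ER_a\le2^ah$, the sum $\sum_a\sqrt{2^{-a}R_a}$ has mean at most $L\sqrt h$. Call the batch *regular* if this sum is at most $8L\sqrt h$. Batches are independently regular with probability at least $7/8$. By Hoeffding's inequality, more than half of them are regular.

**(E4) Reference queries.** Let $q$ equal $q^\star$ on heavy edges and zero on light edges. Every query made by the algorithm satisfies
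$$|\mathrm{Ref}_a(z)-\langle z,q\rangle|\le\beta\|z\|_*. \tag{6}$$

To prove (E4), condition on the earlier folds, with (E1) holding. The query $z$ is then fixed. On transition edges $q^\star=\nabla V$, and lifting preserves divergence. Hence $\langle z^\uparrow,q^\star\rangle=\langle z,q\rangle$.

Let $x$ be the divergence of the heavy transition part of $z$, and let $\mathsf L,\mathsf L'$ be the Laplacians in Fact 1. The minimum energy of a flow with divergence $x$ is $x^\top\mathsf L^+x$ before sparsification and $x^\top\mathsf L'^+x$ after it. Since $\mathsf L^+\preceq2\mathsf L'^+$, and $\bar\mu\le3\mu$ on heavy edges,
$$\sum_{e\text{ heavy}}z^\uparrow(e)^2/\mu(e)\le6\|z\|_*^2.$$

A batch misses some heavy edge with probability at most $De^{-L}\le1/16$. By Lemma 1 and Markov's inequality, its error exceeds $16\sqrt{6/n_1}\,\|z\|_*\le\beta\|z\|_*$ with total probability at most $1/8$. The median therefore fails with probability at most $e^{-L/4}$. There are at most $D(D+1)+Ld^2M^2$ queries, which proves (E4).

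From now on we work on (E1)–(E4).

## B PROOF OF THEOREM 1

### B.1 Sparsification and cycle coordinates

**Lemma 2.**

1. *For any partition of the vertices, the $w$-weight of the edges between parts is at most twice the corresponding $\bar\mu$-weight in $G$.*
2. *The edges of $E'_+$ incident to a pair $j$ have total weight at most $9\mu(j)$.*
3. *Every table $g$ satisfies $\|g\|_\mu\le2\|g\|_{\bar\mu}\le2\|g\|_w$.*

*Proof.* Applying Fact 1 to indicator vectors shows that sparsification multiplies each cut weight by a factor in $[1,2]$. The weight between parts is half the sum of their cut weights, which proves the first claim.

At a pair $j$, a heavy action edge has weight at most $3\mu(j)$. The cut around $j$ shows that its sparsified transition edges have weight at most $6\mu(j)$. This proves the second claim.

A table vanishes on transition edges. The weighted sum of $|\nabla\Phi|$ over heavy transition edges is the integral over $t$ of their weight across the cut $\{\Phi>t\}$. Sparsification does not decrease it. Together with $\mu\le2\bar\mu$, this proves the third claim. □

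**Lemma 3 (Locality of cycle coordinates).** *For every edge function $g$, coordinate vector $u$, and set $B\subseteq E'$,*
$$\sum_iw_i|g_i|\le\rho\sum_ew(e)|g(e)|, \tag{7}$$
$$\|\mathsf Su-g\|_w\le\sum_iw_i|u_i-g_i|, \tag{8}$$
$$\sum_{i:\,z_i\text{ meets }B}w_i\|z_i\|_*\le\rho\sqrt{w(B)\,|E'_+|}. \tag{9}$$

*Proof.* The triangle inequality and (2) give (7).

For each tree, choose $\Phi_T$ with $\nabla\Phi_T=g$ on $T$. Then $g-\nabla\Phi_T$ vanishes on $T$ and equals $g_{(T,e)}$ at each $e\notin T$. With $\Phi=\sum_Tp_T\Phi_T$,
$$(\mathsf Su-g+\nabla\Phi)(e)=\sum_{T\not\ni e}p_T\big(u_{(T,e)}-g_{(T,e)}\big).$$
Taking absolute values and summing with weights $w(e)$ proves (8).

By (2), the coordinates meeting $B$ have total weight at most $\rho w(B)$. Since $z_i(e)^2=|z_i(e)|$, (2) also gives $\sum_iw_i\|z_i\|_*^2\le\rho|E'_+|$. Cauchy–Schwarz proves (9). □

### B.2 Control of the adaptive weights

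Fix one ordering. Write $\mathrm{err}(u)=\sum_iw_i|u_i-q_i|$. For a segmentation $\mathcal P$, let $u^{\mathcal P}_i=u_i^m$, where $m$ is the surrogate assigned to $j(i)$. Abbreviate $\mathrm{err}(u^{\mathcal P})$ to $\mathrm{err}(\mathcal P)$.

**Lemma 4.** *The candidate $u$ obtained from (3) satisfies $\mathrm{err}(u)\le3\,\mathrm{err}(\mathcal P^\star)+4\,\mathrm{fee}(\mathcal P^\star)$ for every segmentation $\mathcal P^\star$.*

*Proof.* Define
$$\Gamma(\mathcal P,\mathcal P')=\sum_iw_i\operatorname{sign}(u_i^{\mathcal P}-u_i^{\mathcal P'})\,(u_i^{\mathcal P}-q_i).$$
For real $x,x',t$, we have $|x-t|-2|x'-t|\le\operatorname{sign}(x-x')(x-t)\le|x-t|$. Therefore
$$\mathrm{err}(\mathcal P)-2\,\mathrm{err}(\mathcal P')\le\Gamma(\mathcal P,\mathcal P')\le\mathrm{err}(\mathcal P).$$

By (6), each nonempty cell $K\cap K'$ contributes at most $\mathrm{fee}(K\cap K')$ to $|\widehat\Gamma-\Gamma|$. The cell shares its right endpoint with $K$ or with $K'$. Charge it to that block. Fees are monotone under inclusion, and no block is charged twice. Hence
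$$|\widehat\Gamma(\mathcal P,\mathcal P')-\Gamma(\mathcal P,\mathcal P')|\le\mathrm{fee}(\mathcal P)+\mathrm{fee}(\mathcal P').$$

The point mass at $\mathcal P^\star$ thus gives (3) a value of at most $\mathrm{err}(\mathcal P^\star)+2\,\mathrm{fee}(\mathcal P^\star)$. For the minimizer $\alpha$, taking $\mathcal P'=\mathcal P^\star$ shows that the value is at least
$$\mathbb E_\alpha\mathrm{err}(\mathcal P)-2\,\mathrm{err}(\mathcal P^\star)-2\,\mathrm{fee}(\mathcal P^\star).$$
Compare the two bounds and use convexity of $\mathrm{err}$. □

### B.3 The segmentation induced by a trust map

For each run of $\varphi$ in each episode of the batch, the pairs making their first appearance in that run form an interval of the order. Take the nonempty intervals as blocks. Assign each its run's surrogate, using surrogate 1 for $\bot$. Put any unseen pairs in one last block with surrogate 1. Call this segmentation $\mathcal P^\star$.

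By (E1) and (E2), unseen pairs have no heavy incident edge. A cycle with an unseen anchor contains only unseen pairs, so it has $\|z_i\|_*=0$ and $u_i^m=q_i=0$. The last block therefore contributes neither error nor fee.

**Lemma 5.** *We have $\mathrm{err}(\mathcal P^\star)\lesssim\rho\,(b+\beta\sqrt{dh}+D\theta)$.*

*Proof.* We first extend $\varphi$ to the states other than $o$. Given a visit to $s$, let $x_m$ and $x'_m$ be the probabilities that the preceding and following pairs are assigned to surrogate $m$. By the Markov property, a new run starts at $s$ with conditional probability $1-\sum_mx_mx'_m$. Also,
$$\sum_mx_mx'_m\le\sum_m\Big(\frac{x_m+x'_m}2\Big)^2\le\max_m\frac{x_m+x'_m}2.$$
Assign $s$ a maximizing $m$, or any $m$ if $\mu(s)=0$.

Partition the vertices into one part for each surrogate, together with singletons for $o$ and for each $\bot$ pair. Let $B$ be the set of edges between parts. The edges of $B$ at $s\ne o$ have $\mu$-weight $\mu(s)(2-x_m-x'_m)$. By the last display, this is at most twice the probability that a run starts at $s$. The edges at $o$ have weight 2, and every edge has exactly one state endpoint. Hence $\mu(B)\le2h$. Lemma 2 and (E1) give
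$$w(B\cap E')\le6h+3D\theta.$$

By (6), the clipping interval contains $q_i$. Thus
$$|u_i^m-q_i|\le\min\big\{|(\widehat r_m)_i-q_i|,\ 2\beta\|z_i\|_*\big\}. \tag{10}$$

For cycles meeting $B$, use the second bound in (10), followed by (9). Since $|E'_+|\lesssim d\le D$ and $\beta^2\lesssim\theta$, these cycles contribute $\lesssim\rho(\beta\sqrt{dh}+D\theta)$.

A cycle avoiding $B$ lies in the part of a single surrogate $m$. If its anchor was seen, then $\mathcal P^\star$ assigns it to $m$. Let $r^\varphi(j)=\widehat r_{\varphi(j)}(j)$, with $r^\varphi(j)=r^\star(j)$ on $\bot$ pairs. For such a cycle, $(\widehat r_m)_i=r^\varphi_i$, and we always have $r^\star_i=q^\star_i$. By (10) and (7), these cycles contribute at most
$$\rho\sum_ew(e)\big(|r^\varphi-r^\star|(e)+|q^\star-q|(e)\big)\le\rho\big(\tfrac32b+3d\theta+4D\theta\big).\qquad\square$$

**Lemma 6.** *For a regular batch, $\mathrm{fee}(\mathcal P^\star)\lesssim\rho\beta L^{3/2}\sqrt{dh}$.*

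*Proof.* Let $\mathcal K_a$ be the blocks created by episodes with index in $[2^a,2^{a+1})$. There are at most $R_a$ of them.

An anchor is the earliest pair on its cycle. So a cycle anchored in one of these blocks contains no pair from the first $2^a-1$ episodes. By (E2), all its pairs have $\mu(j)\le2L2^{-a}$; for $a=0$ this is trivial. Let $E_a$ be the edges of $E'_+$ incident to pairs satisfying this bound. Lemma 2 gives $w(E_a)\le18dL2^{-a}$.

Put $\ell_K=\sum_{j(i)\in K}w_i|z_i|$. For $K\in\mathcal K_a$, this vector vanishes on $E'_+\setminus E_a$. By (2), $\sum_K\ell_K\le\rho w$ entrywise. Hence
$$\sum_{K\in\mathcal K_a}\|\ell_K\|_*^2\le\sum_{e\in E_a}\frac{(\rho w(e))^2}{w(e)}\le18\rho^2dL2^{-a}.$$
Cauchy–Schwarz within each group now gives
$$\mathrm{fee}(\mathcal P^\star)\le\rho\beta\sqrt{18dL}\,\sum_a\sqrt{2^{-a}R_a}.$$
Regularity completes the proof. □

### B.4 Completion of the proof

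We have $\beta\lesssim\sqrt{L/n}$ and $\theta=3L^2/n$. By Lemmas 4–6 and (E3), more than half of the candidates have error at most some
$$\varepsilon\lesssim\rho\big(b+L^2\sqrt{dh/n}+L^2D/n\big).$$
A ball of radius $2\varepsilon$ around one of them contains them all. The selected ball therefore has radius at most $2\varepsilon$. It contains one of these candidates, because two majorities intersect. Thus $\mathrm{err}(\widehat u)\le3\varepsilon$.

By (8) and $q^\star=r^\star+\nabla V$,
$$\|\mathsf S\widehat u-r^\star\|_w\le\|\mathsf S\widehat u-q\|_w+\|q-q^\star\|_w\le3\varepsilon+4D\theta.$$
Since $r^\star$ is feasible in (4), $\|\widehat r-r^\star\|_w$ is at most twice this quantity. Lemma 2 gives
$$\|\widehat r-r^\star\|_\mu\le2\|\widehat r-r^\star\|_{\bar\mu}\le\varepsilon_n. \tag{11}$$

The algorithm uses Facts 1 and 2 once each. Otherwise it solves polynomially many linear systems and linear programs of polynomial size. □

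### B.5 Proof of Corollary 1

Use as surrogates the at most $(n+1)^M$ tables $\sum_m(k_m/n)\widehat r_m$, where the $k_m$ are nonnegative integers with sum at most $n$.

Put $\gamma=(dv/n)^{1/3}+1/n$, and take a grid of mesh $\gamma$ with a uniform random shift. Round each $\omega_m(j)$ down to this grid, replace negative values by zero, and round down to a multiple of $1/n$. The result is a trust map for the enlarged list, with bias at most $M(\gamma+1/n)$.

Two numbers at distance $x$ are rounded differently with probability at most $x/\gamma$. Some shift therefore gives $h\le1+v/\gamma$. Apply Theorem 1. □

## C PROOF OF THEOREM 2

**Concentration.** Let $V^\star$ be the optimal value function, equal to zero after termination, and put $J^\star=J(\pi^\star)$. For $j=(s,a)$, define
$$\Delta_j=V^\star(s)-r^\star(j)-P_jV^\star,\qquad \zeta_j=(\widehat P_j-P_j)V^\star,\qquad \widehat v_j=\operatorname{Var}_{\widehat P_j}(V^\star).$$
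Let $Y_t$ be the reward collected before step $t$ plus $V^\star(s_t)$. It is an average of trajectory returns, so $Y_t\in[0,1]$. It follows that $\Delta_j\in[0,1]$, and that $V^\star$ has range at most one over the successors of any pair.

Given $N(j)>0$, the successors observed at $j$ are independent draws from $P_j$. Let $k_j$ be the number of allowed successors. With high probability, all such pairs satisfy
$$N(j)\,\mathrm{KL}(\widehat P_j\|P_j)\le k_jL,\qquad |\zeta_j|\le\sqrt{2\widehat v_jL/N(j)}+3L/N(j).$$
For each pair, the first bound fails with probability at most $(n+1)^{k_j}e^{-k_jL}$, by the method of types (Cover & Thomas, 2006). The second fails with probability at most $3e^{-L}$, by the empirical Bernstein inequality (Audibert et al., 2009).

**Bounds for every feasible policy.** Take any policy feasible in (5), possibly history dependent. Stop its episode when the flag is raised or the episode ends. Let $\widehat Q$ and $Q$ be the laws of the stopped episode under $\widehat P$ and $P$. The chain rule gives
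$$\mathrm{KL}(\widehat Q\|Q)=\sum_j\psi(j)\,\mathrm{KL}(\widehat P_j\|P_j)\le\kappa:=5CDL/n_0. \tag{12}$$

Put $A=\sum_j\psi(j)\Delta_j$ and $Z=\sum_j\psi(j)|\zeta_j|$. Under $\widehat P$, an increment of $Y$ at pair $j$ has conditional mean $\zeta_j-\Delta_j$ and conditional variance $\widehat v_j$. Summing the means gives
$$|\mathbb E_{\widehat Q}Y_{\rm stop}-(J^\star-A)|\le Z,\qquad\text{so}\qquad A\le1+Z.$$
Sum the increments of $Y^2$, using $|x^2-x'^2|\le2|x-x'|$ on $[0,1]$. This gives
$$\sum_j\psi(j)\widehat v_j\le1+2A+2Z\le3+4Z.$$
With $\nu=5CdL/n_0$, feasibility and Cauchy–Schwarz imply $Z\le\sqrt{2\nu(3+4Z)}+3\nu$. Hence $Z\le Z_0:=5\sqrt\nu+14\nu$.

Under $\widehat P$, the probability of using edge $e$ and never raising the flag is at most $5C\bar\mu(e)$. On such episodes, $Y_{\rm stop}=r^\star(\tau)$. On the others, both $Y_{\rm stop}$ and $\widehat r(\tau)$ lie in $[0,1]$. By (11) and the argument for (1),
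$$\big|\mathbb E_{\widehat P,\pi}\widehat r(\tau)-(J^\star-A)\big|\le5C\varepsilon_n+Z_0+f. \tag{13}$$

**A feasible comparator.** Follow $\pi^\star$, and let $\Lambda$ be the likelihood ratio of the transitions so far under $\widehat P$ relative to $P$. Raise the flag if $\Lambda>2$ or if the chosen action edge is light. Then
$$\psi(j)\le2\mu^{\pi^\star}(j)\le2C\mu(j),$$
and $\psi$ vanishes at pairs with light action edges. By (E1), this policy is feasible. It has $A=0$, because $\Delta_j=0$ wherever $\mu^{\pi^\star}(j)>0$.

Flags raised while $\Lambda\le2$ have probability at most $14Cd\theta$, by (E1). For the other flags, note that
$$\mathrm{KL}(\widehat Q\|Q)\ge\mathbb E_{\widehat Q}[\log\Lambda-1+1/\Lambda].$$
The integrand is nonnegative and exceeds $1/6$ when $\Lambda>2$. By (12), the comparator's flag probability is at most $f_0:=14Cd\theta+6\kappa$.

A history-dependent policy has the same occupancies as some policy that is Markov in the state and flag. So the optimum of (5) is at least the comparator's objective. Applying (13) to both policies shows that $\widehat\pi$ satisfies
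$$A+f\le10C\varepsilon_n+2Z_0+3f_0. \tag{14}$$

**Returning to the true kernel.** For $\widehat\pi$, let $X=1$ if the flag is raised, and let $X=\min\{1,\sum_t\Delta_{j_t}\}$ otherwise. This is a function of the stopped episode.

The true gap equals $\mathbb E_{P,\widehat\pi}\sum_t\Delta_{j_t}$. Consider the first time that the flag is raised or this sum reaches one. If there is no such time, the sum equals $X$. Otherwise $X=1$, the sum so far is at most two, and the rest has conditional mean at most one. Hence
$$J^\star-J(\widehat\pi)\le3\,\mathbb E_QX.$$

The variational formula for KL, together with $e^{-x}\le1-x/2$ on $[0,1]$, gives
$$-\mathbb E_{\widehat Q}X\le\kappa+\log\mathbb E_Qe^{-X}\le\kappa-\tfrac12\mathbb E_QX.$$
Since $\mathbb E_{\widehat Q}X\le A+f$, the gap is at most $6(A+f+\kappa)$. Finally, $h\ge1$ implies that $Z_0$, $f_0$ and $\kappa$ are all $\lesssim C\varepsilon_n$. Equation (14) completes the proof. □

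## D PROOF OF THEOREM 3

**Construction.** Put $k=\lfloor C(h-1)/2\rfloor$ and $W=\lfloor(d-3)/(2k)\rfloor$. The assumptions imply $k,W\ge1$, $k\ge Ch/8$, and $W\ge d/(8k)$.

The state $o$ has two actions. *Leave* earns zero and terminates after one further step of zero reward. *Enter* earns $1/2$ and leads uniformly to one of $W$ disjoint lanes. Each lane has $k$ states. Each lane state has actions $0$ and $1$, both of which advance along the lane.

There are $3+2Wk\le d$ pairs and at most $3d$ edges. The horizon is $k+1\le Ch/2$. The logging policy enters with probability $2/C$ and then acts uniformly.

At lane state $x$, action $0$ earns zero and action $1$ earns $\sigma_x\gamma$. The signs $\sigma_x\in\{-1,1\}$ index the family, and
$$\gamma=\min\Big\{\frac1{4k},\ \sqrt{\frac{CW}{60n}}\Big\}.$$
Labels are Bernoulli with mean $r^\star(\tau)$. After entering, this mean lies in $[1/4,3/4]$.

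The two surrogates are the tables with all signs positive and with all signs negative. Assign the pairs at $x$ to the surrogate with sign $\sigma_x$, and assign the remaining pairs to the first surrogate. This trust map has zero bias and at most $1+2k/C\le h$ expected runs. Every policy that enters has $C_\pi\le C$, and the optimal policy enters.

**Information.** Flipping one sign affects an episode only if it takes action $1$ at that state. This has probability $1/(CW)$. On that event, the label contributes at most $(2\gamma)^2/(3/16)$ to the KL divergence, and the optional Gaussian observation contributes $8\gamma^2$. The divergence between the two data laws is therefore at most
$$30n\gamma^2/(CW)\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**Policy error.** Entering is always better than leaving, so we may assume that the returned policy enters. Let $a_x$ be its probability of taking action $1$ at $x$, given that it is in the lane of $x$. Its gap is
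$$\frac\gamma W\sum_x\big|a_x-\mathbf 1\{\sigma_x=1\}\big|.$$
Average over independent uniform signs. By the total variation bound, each of the $Wk$ absolute values has mean at least $1/4$. The average gap is thus at least $k\gamma/4$. Since $Wk^2\ge Cdh/64$, this is at least $c\min\{1,C\sqrt{dh/n}\}$.

**Reward error.** Take $C=2$. Given any estimate $\widehat r$, choose the entering policy that is best for $\widehat r$. By (1), its gap is at most $4\|\widehat r-r^\star\|_\mu$. The policy lower bound then gives the reward lower bound. □
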